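# Optimal Backward Errors for the Indefinite Least Squares Problem with Partly Exact Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Backward stable methods for the indefinite least squares problem charge their rounding errors to the right-hand side and to both blocks of the coefficient matrix. We show that in the standard $(1+\delta)$ model of rounding no algorithm can spare any of the three. For $n\ge2$ unknowns, $p>n$ positive rows and $q\ge2$ negative rows, we determine the optimal worst-case backward error for every nonempty choice of exact blocks, up to constants depending on the dimensions. It is of order $\sqrt{\mathbf u}$ when the right-hand side alone, or the negative block alone, is exact. We also determine its dependence on the two condition numbers in Xu's normalization. Finally we show that, unless the problem is within $O(\mathbf u)$ of being ill-posed, one inner product in doubled precision restores the error $O(\mathbf u)$ with an exact right-hand side.

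**Keywords.** Indefinite least squares, backward stability, lower bound, exact data, extra precision

**AMS subject classification.** 65F20, 65G50, 65Y20

## 1 Introduction

The indefinite least squares (ILS) problem is

$$\min_x\,(Ax-b)^T\Sigma(Ax-b),\qquad A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\quad b=\begin{bmatrix}b_1\\b_2\end{bmatrix},\quad \Sigma=\begin{bmatrix}I_p&0\\0&-I_q\end{bmatrix},$$

with $A_1\in\mathbb R^{p\times n}$ and $A_2\in\mathbb R^{q\times n}$. We call $A$ *admissible* if $A^T\Sigma A>0$. We say that $x$ *solves* $(A,b)$ if $A$ is admissible and the normal equation $A^T\Sigma(b-Ax)=0$ holds, so that $x$ is the unique minimizer.

Chandrasekaran, Gu and Sayed [2] gave a backward stable method built from a QR and a Cholesky factorization. Bojanczyk, Higham and Patel [1] gave a cheaper method based on the hyperbolic QR factorization. Xu [9] made that approach backward stable by first normalizing the matrix,

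$$A=FD,\qquad F=\begin{bmatrix}U\\S\end{bmatrix},\qquad U^TU=I_n,\quad D\in\mathbb R^{n\times n},\quad \|S\|<1. \tag{1}$$

His first order analysis shows that the computed vector satisfies the normal equation after $A_1$, $A_2$ and $b$ have all been perturbed at the level of the unit roundoff $\mathbf u$.

We ask whether this result can be improved by leaving some of these blocks exact. For standard least squares ($q=0$) the perturbation of $b$ can be dropped, see [8, Thm. 19.1]. The following example suggests that the ILS problem is different. Take

$$p=q=n=1,\qquad A=(1,\;1-2^{-27})^T,\qquad b=(1,1)^T.$$

In IEEE double precision the square of $1-2^{-27}$ rounds to $1-2^{-26}$, and Xu's formulas return $\hat x=1/2$. For this $b$ and any admissible $(a_1,a_2)^T$ the solution is $1/(a_1+a_2)$. So $\hat x$ cannot be explained by a relative change in $A$ smaller than $2^{-28}\approx0.35\sqrt{\mathbf u}$. This particular example is easy to repair, but we will show that no repair works for all problems within the usual rounding model.

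**Definition 1** *Let $A$ be admissible, $b\ne0$, and $X\subseteq\{A_1,A_2,b\}$. The* backward error with exact blocks $X$, *denoted by $\eta_X(x)$, is the infimum of all $\epsilon$ such that $x$ solves a problem $(\tilde A,\tilde b)$ with*

$$\|\tilde A-A\|\le\epsilon\|A\|,\qquad\|\tilde b-b\|\le\epsilon\|b\|,$$

*in which the blocks in $X$ are unchanged. It is infinite if there is no such problem.*

As in [9], arithmetic obeys the standard model

$$fl(s\circ t)=(s\circ t)(1+\delta),\qquad fl(\sqrt s)=\sqrt s\,(1+\delta),\qquad|\delta|\le\mathbf u, \tag{2}$$

for $\circ=+,-,\times,/$, where each $\delta$ is otherwise arbitrary. An *algorithm* is a program that receives $A$ and $b$ as exact real numbers. It may use the operations (2), finitely many exact real constants, and exact copying, negation and comparison. It may branch and loop, and its cost is unrestricted. A run that fails or does not stop has infinite error.

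The normalization (1) separates two condition numbers, which depend only on $A$:

$$\kappa_A=\|D\|\,\|D^{-1}\|,\qquad\gamma_A=(1-\|S\|^2)^{-1}.$$

Let $E_X(\kappa,\gamma)$ be the infimum, over all algorithms, of the supremum of $\eta_X(\hat x)$ over all problems with $\kappa_A\le\kappa$, $\gamma_A\le\gamma$ and all rounding errors allowed by (2). The algorithm may depend on $n,p,q,\mathbf u,\kappa,\gamma$ and $X$.

**Theorem 2** *Let $p>n\ge2$ and $q\ge2$, and let $\mathbf u>0$ be sufficiently small in terms of the dimensions. For all $10\le\kappa,\gamma\le\infty$, the quantity $E_X(\kappa,\gamma)$ is bounded above and below by positive multiples of the entry in Table 1. The factors depend only on $n,p,q$.*

| Exact blocks $X$ | $E_X(\kappa,\gamma)$ | $E_X(\infty,\infty)$ |
|---|---|---|
| $b$ | $\min\{\gamma\mathbf u,\sqrt{\mathbf u}\}$ | $\sqrt{\mathbf u}$ |
| $A_2$ | $\min\{\kappa\mathbf u,\sqrt{\mathbf u}\}$ | $\sqrt{\mathbf u}$ |
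| $A_1$ | $\min\{\kappa\mathbf u,1\}$ | $1$ |
| $A_1,A_2$ | $\min\{\kappa\gamma\mathbf u,1\}$ | $1$ |
| $b$ and at least one of $A_1,A_2$ | $\infty$ | $\infty$ |

Table 1: Orders of the optimal backward errors.

So with $b$ exact half of the digits are lost, and our example for this has $\kappa_A=1$.

The lower bounds concern the model (2). IEEE arithmetic has further properties with which higher precision can be simulated, and Theorem 2 shows that something beyond (2) is needed. For exact $b$, very little is needed. Let

$$d_A=\min_{\|v\|=1}\big(\|A_1v\|-\|A_2v\|\big).$$

For admissible $A$ this is, within a factor 2, the distance to the inadmissible matrices.

**Theorem 3** *Let $p\ge n\ge1$ and $q\ge1$. Suppose that $\beta=b^T\Sigma b$ is available as a number $\hat\beta$ with*

$$|\hat\beta-\beta|\le\mathbf u|\beta|+2(p+q)\mathbf u^2\|b\|^2. \tag{3}$$

*There is a constant $K_0$, depending only on the dimensions, such that Algorithm 3 below runs to completion and gives $\eta_{\{b\}}(\hat x)=O(\mathbf u)$ whenever $d_A\ge K_0\mathbf u\|A\|>0$.*

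The bound (3) holds if $\beta$ is accumulated with unit roundoff $\mathbf u^2$ and then rounded. On the same class of problems, working precision suffices if a single entry of $b$ may be perturbed (Corollary 5 and Lemma 9). The example behind the $\sqrt{\mathbf u}$ bound lies in this class too.

The closest work on lower bounds is that of Demmel, Dumitriu and Holtz [3]. They study which polynomials can be evaluated accurately in the $(1+\delta)$ model, and which extra operations help. We borrow this point of view. Our argument is different, and it covers division, square roots and iterations that never reach the exact answer.

For the ILS problem, Diao and Zhou [4] estimate the backward error of a given vector when $A$ and $b$ are both perturbed. Mastronardi and Van Dooren [7] obtain backward stability with equality constraints. Grcar [5] showed that the solution can be far less sensitive than the perturbation bound of [1] indicates, and our examples for exact $b$ exploit an insensitivity of this kind. We know of no earlier result that determines the orders in Table 1.

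Section 2 describes the algorithms. Section 3 proves the upper bounds and Theorem 3, and Section 4 proves the lower bounds.

All norms are 2-norms, $\langle v,w\rangle=v^T\Sigma w$, and $e_i$ is the $i$th unit vector. We write $Y=O(\epsilon)$ if $\|Y\|\le C\epsilon$ with $C$ depending only on $n,p,q$. "Sufficiently small" refers to constants of the same kind. No higher order terms are neglected.

## 2 Implementation details

We start from a variant of Xu's method. It takes $D$ triangular and computes $R$ by the Cholesky factorization, so that textbook results rule out a breakdown.

**Algorithm 1.**

*Step 1.* By Householder transformations compute $Q^TA_1=\begin{bmatrix}D\\0\end{bmatrix}$ and $Q^Tb_1=\begin{bmatrix}f\\f_\perp\end{bmatrix}$, with $f\in\mathbb R^n$.

*Step 2.* Solve $SD=A_2$ by substitution. Compute the Cholesky factorization $I-S^TS=R^TR$.

*Step 3.* Solve $R^TRz=f-S^Tb_2$.

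*Step 4.* Solve $Dx=z$.

To attain the bounds in Table 1 we first move the problem away from ill-posedness. The parameter $\rho$ below limits the first condition number, and $\tau$ limits the second.

**Algorithm 2.** Given $0\le\rho,\tau\le1/2$, let $\nu=\max_{i,j}|a_{ij}|$. Apply Algorithm 1 to the problem with positive and negative blocks

$$B_1=\begin{bmatrix}A_1\\\rho\nu I_n\end{bmatrix},\qquad B_2=(1-\tau)A_2,$$

and right-hand side blocks $\begin{bmatrix}b_1\\0\end{bmatrix}$ and $b_2$.

The third algorithm writes $z=f/2+h$. For any vector $f$, put

$$w=b-Ff,\qquad g=F^T\Sigma(b-Ff/2). \tag{4}$$

The normal equation of $(F,b)$ then becomes $(I-S^TS)h=g$, and

$$f^Tg=\tfrac12\langle b-w,b+w\rangle=\tfrac12\big(\beta-\langle w,w\rangle\big). \tag{5}$$

We use (5) to recompute the component of $g$ along $f$.

**Algorithm 3.** Run Algorithm 1 with Step 3 replaced by the following.

a) Compute $w_2=b_2-Sf$ and $g=\frac12\big(f-S^T(b_2+w_2)\big)$.

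b) If $\|f\|\ge\|b\|/4$, compute

$$\chi=\tfrac12\big(\hat\beta-\|f_\perp\|^2+\|w_2\|^2\big),\qquad g:=g+\frac{\chi-f^Tg}{\|f\|^2}\,f.$$

c) Solve $R^TRh=g$ and set $z=f/2+h$.

Besides the inner product for $\hat\beta$, this adds $O(p+qn)$ flops to Algorithm 1, with an absolute constant.

## 3 Error analysis

The following facts are immediate from the definitions. A matrix $A$ is admissible exactly when $d_A>0$. In that case, with $F$ as in (1), we have $\|z\|\le\|Fz\|\le\sqrt2\|z\|$ and

$$d_{A+\Delta A}\ge d_A-2\|\Delta A\|,\qquad d_F=1-\|S\|\ge\frac1{2\gamma_A},\qquad\gamma_A\le\frac1{1-\|S\|}\le\frac{\|A_1\|}{d_A}. \tag{6}$$

We begin with several results that move a perturbation from one block to another. The first is a quantitative case of Witt's theorem.

**Lemma 4** *Suppose $y\ne0$, $\langle y,y\rangle=\langle y',y'\rangle$ and $\|y'-y\|\le\epsilon\|y\|$ with $\epsilon\le1/2$. Then there is a matrix $H$ with $H^T\Sigma H=\Sigma$, $Hy=y'$ and $\|H-I\|\le4\epsilon$.*

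**Proof.** The vectors $s=y+y'$ and $t=\Sigma(y'-y)$ are orthogonal. Let $W=\Sigma(ts^T-st^T)/\|s\|^2$. Then $\Sigma W$ is skew-symmetric, $\|W\|=\|t\|/\|s\|\le\epsilon$, and $(I+W)y=(I-W)y'$. The Cayley transform $H=(I-W)^{-1}(I+W)$ has the stated properties. □

Multiplying $A$ and $b$ by such an $H$, or by a common nonzero scalar, does not change the solution.

**Corollary 5** *Let $x$ solve $(A,b')$, where $\|b'-b\|\le\epsilon\|b\|$ and $\epsilon$ is sufficiently small. Choose $i\in\{1,2\}$. Then $x$ solves $(TA,b+\Delta b)$, where $T=I+O(\epsilon)$, $\Delta b=O(\epsilon\|b\|)$, and $\Delta b$ has at most one nonzero entry, which lies in block $i$.*

**Proof.** Let $\|b\|=1$. If $\|b_i\|\ge1/2$, change the entry of $b_i$ of largest modulus by $O(\epsilon)$ to make $\langle b,b\rangle$ equal to $\langle b',b'\rangle$. Otherwise $|\langle b,b\rangle|>1/2$, and equality is reached by scaling $(A,b')$ by $1+O(\epsilon)$. Now apply Lemma 4. □

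The cost of removing the last entry is governed by the vector $2Ax-b'$.

**Lemma 6** *Let $x$ solve $(A,b')$ with $b'\neq0$, and let $v=2Ax-b'$. Then*

$$\|b'\|\le5\gamma_A\|v\|. \tag{7}$$

*Suppose further that $\gamma_A\epsilon$ is sufficiently small and*

$$\|b-b'\|\le\epsilon\|b'\|,\qquad|\langle b,b\rangle-\langle b',b'\rangle|\le\epsilon\|v\|\,\|b'\|. \tag{8}$$

*Then $x$ solves $(TA,b)$ for some $T=I+O(\epsilon)$.*

**Proof.** Let $\|b'\|=1$, $y=Ax=(b'+v)/2$ and $r=(b'-v)/2$. The normal equation gives $\langle y,r\rangle=0$, so

$$\langle y,v\rangle=\langle y,y\rangle\ge\|y\|^2/(2\gamma_A).$$

Hence $\|y\|\le2\gamma_A\|v\|$, and (7) follows from $b'=2y-v$.

Choose a symmetric orthogonal $P$ with $Pv=\|v\|b'$. The matrix $N=\Sigma P$ has norm 1 and is self-adjoint for $\langle\cdot,\cdot\rangle$. Define

$$b(t)=e^{tN}y+e^{-tN}r,\qquad v(t)=e^{tN}y-e^{-tN}r.$$

Since $(e^{tN}A)^T\Sigma e^{-tN}r=A^T\Sigma r=0$, the vector $x$ satisfies the normal equation of $(e^{tN}A,b(t))$ for all $t$.

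Let $\theta=\langle b,b\rangle-\langle b',b'\rangle$ and $t_0=|\theta|/\|v\|$. By (8), $t_0\le\epsilon$ and $t_0\|v\|\le3\epsilon$. For $|t|\le t_0$ we therefore have $b(t)=b'+O(\epsilon)$ and $v(t)=v+O(\epsilon)$. Using (7),

$$\frac d{dt}\langle b(t),b(t)\rangle=2b(t)^TPv(t)=2\|v\|+O(\epsilon)(1+\|v\|)\ge\|v\|.$$

So $\langle b(t),b(t)\rangle=\langle b,b\rangle$ for some $|t|\le t_0$. Lemma 4 gives $H=I+O(\epsilon)$ with $Hb(t)=b$. Take $T=He^{tN}$. The matrix $TA=(TF)D$ is admissible, because $d_{TF}\ge1/(2\gamma_A)-O(\epsilon)>0$. □

By (7), the first condition in (8) implies the second with $15\gamma_A\epsilon$ in place of $\epsilon$. Thus, if $\gamma_A^2\epsilon$ is sufficiently small,

$$\|b-b'\|\le\epsilon\|b'\|\quad\Longrightarrow\quad x\text{ solves }(TA,b)\text{ with }T=I+O(\gamma_A\epsilon). \tag{9}$$

The next lemma extends the device, used in [2, 9], of absorbing errors into the normalized matrix.

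**Lemma 7** *Let $A=FD$ be as in (1), $z=Dx$ and $e=F^T\Sigma(b-Fz)$. Suppose*

$$\|e\|\le\delta(\|b\|+\|z\|), \tag{10}$$

*with $\gamma_A\delta$ sufficiently small. Then, for the problem $(A,b)$,*

$$\eta_{\{A_1\}}(x)=O(\delta),\qquad\eta_{\{A_2\}}(x)=O(\delta),\qquad\eta_{\{A_1,A_2\}}(x)=O(\gamma_A\delta).$$

*If $x$ solves $(\tilde A,b)$ with $\|\tilde A-A\|\le\epsilon\|A\|$ and $\kappa_A\epsilon\le1$, then (10) holds with $\delta=O(\kappa_A\epsilon)$.*

**Proof.** Let $M=I-S^TS$. From $Mz=F^T\Sigma b-e$ we get $\|Mz\|\le2\|b\|+\delta\|z\|$. Since $\|z\|\le\gamma_A\|Mz\|$, it follows that $\|z\|\le4\gamma_A\|b\|$. Replacing $b_1$ by $b_1-Ue$ removes the residual, which proves the third bound. If $\|Sz\|\le\|z\|/2$, then $\|z\|\le2\|Mz\|$, so $z=O(\|b\|)$ and the same change proves all three bounds.

Now let $\|Sz\|>\|z\|/2$. Split $e=e'+e''$ with $\|e'\|\le\delta\|z\|$ and $\|e''\|\le\delta\|b\|$. To keep $A_2$ exact take $(G,k)=(U,e')$, and to keep $A_1$ exact take $(G,k)=(S,-e')$. Set

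$$\lambda=\Big(1+\frac{z^Tk}{\|Gz\|^2}\Big)^{1/2},\quad y=\lambda Gz,\quad l=k+(1-\lambda^2)G^TGz,\quad G'=\lambda G+\frac{y\,l^T}{\|y\|^2}.$$

Then $\lambda=1+O(\delta)$ and $G'=G+O(\delta)$. Since $l^Tz=0$, we have $G'z=y$ and $G'^TG'z=G^TGz+k$.

Let $F'$ be $F$ with the block $G$ replaced by $G'$. It is admissible by (6), and

$$F'^T\Sigma(b-F'z)=e''+(F'-F)^T\Sigma b=O(\delta\|b\|).$$

The upper block of $F'$ has singular values at least $1/2$, so a change $O(\delta\|b\|)$ in $b_1$ removes this residual. The required matrix is $F'D$.

The last assertion follows by inserting $\tilde AD^{-1}=F+O(\kappa_A\epsilon)$ into the normal equation. □

The following lemma removes the rows added by Algorithm 2.

**Lemma 8** *Let $p>n$, $C\in\mathbb R^{p\times n}$, $N\in\mathbb R^{n\times n}$, $y\in\mathbb R^p$ and $e\in\mathbb R^n$. There are $C'$ and $y'$ with $\|C'-C\|\le\|N\|$, $\|y'-y\|\le\|e\|$ and*

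$$C'^TC'=C^TC+N^TN,\qquad C'^Ty'=C^Ty+N^Te.$$

**Proof.** After an orthogonal transformation, $y$ is a multiple of $e_1$. Since $p-1\ge n$, the last $p-1$ rows of $C$ have a polar decomposition $WG$ with $W^TW=I$ and $G\ge0$. Replace them by $W(G^2+N^TN)^{1/2}$ to obtain $C'$. Then $C'^TC'=C^TC+N^TN$ and $C'^Ty=C^Ty$. Monotonicity of the matrix square root gives

$$G\le(G^2+N^TN)^{1/2}\le G+\|N\|I,$$

so $\|C'-C\|\le\|N\|$. Finally, $N^TN\le C'^TC'$ implies $N=ZC'$ with $\|Z\|\le1$. Take $y'=y+Z^Te$. □

We turn to rounding errors, marking computed quantities with hats. We use three standard consequences of (2), see [6, Chs. 8, 10, 19].

- Householder QR, applied to a matrix and a vector, gives the exact result of one orthogonal transformation applied to data with relative normwise perturbations $O(\mathbf u)$.
- Substitution with a nonsingular triangular matrix $D$ gives the exact solution for a matrix $D+O(\mathbf u\|D\|)$.
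- If $M>0$ and $\mathbf u\|M\|\|M^{-1}\|$ is sufficiently small, the Cholesky factorization succeeds. A solve with it gives the exact solution for a matrix $M+O(\mathbf u\|M\|)$.

The next lemma is Xu's stability result for Algorithm 1, with completion and admissibility included.

**Lemma 9** *If $d_A\ge K_0\mathbf u\|A\|>0$ with $K_0$ sufficiently large, then Algorithm 1 runs to completion, and $\hat x$ solves a problem $\big(A+O(\mathbf u\|A\|),\;b+O(\mathbf u\|b\|)\big)$.*

**Proof.** Let $\|A\|=\|b\|=1$ and $d=d_A$. There is an orthogonal $Q=[U,U_\perp]$ with

$$U\hat D=A_1+O(\mathbf u),\qquad\begin{bmatrix}\hat f\\\hat f_\perp\end{bmatrix}=Q^Tb_1+O(\mathbf u). \tag{11}$$

So the singular values of $\hat D$ lie in $[d/2,2]$. With $s=\|\hat S\|$, Step 2 gives $\hat S\hat D=A_2+O(\mathbf us)$. Choose $v$ with $\|\hat Dv\|=1$ and $\|\hat S\hat Dv\|=s$. Then

$$s\le1-\big(d-O(\mathbf u)(1+s)\big)\|v\|.$$

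From $\|v\|\le2/d$ we first get $s\le2$. From $\|v\|\ge1/2$ we then get $s\le1-d/4$. Therefore

$$F=\begin{bmatrix}U\\\hat S\end{bmatrix}\quad\text{satisfies}\quad F\hat D=A+O(\mathbf u),\qquad d_F\ge d/4,\qquad\gamma_F\le4/d. \tag{12}$$

The matrix $M=I-\hat S^T\hat S$ has eigenvalues in $[d/4,1]$ and is formed with error $O(\mathbf u)$. So the Cholesky factorization succeeds, and Step 3 gives

$$F^T\Sigma(b-F\hat z)=O(\mathbf u)(1+\|\hat z\|). \tag{13}$$

By Lemma 7, applied to $F$ itself, $\hat z$ solves $(F',b')$ with $F'=F+O(\mathbf u)$ and $b'=b+O(\mathbf u)$. Step 4 gives $\tilde D\hat x=\hat z$ with a nonsingular $\tilde D=\hat D+O(\mathbf u)$. Hence $\hat x$ solves $(F'\tilde D,b')$. □

**Proof of the upper bounds in Theorem 2.** Scale so that $\nu=\|b\|=1$. Then $1\le\|A_1\|\le\|A\|=O(1)$. In Algorithm 2 put

$$\omega=\max\{\tau,1/(2\gamma)\},\qquad\sigma=\max\{\rho,1/\kappa\}.$$

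For a unit vector $v$ we have $\|B_2v\|\le(1-\omega)\|A_1v\|$ and $\|B_1v\|\ge\sigma$. The Cauchy–Schwarz inequality also gives $(1-\omega)\|A_1v\|+\rho\sqrt\omega\le\|B_1v\|$. Thus the matrix $B$ with blocks $B_1,B_2$ satisfies

$$d_B\ge\max\{\omega\sigma,\;\rho\sqrt\omega\}. \tag{14}$$

Let $K$ be a large constant, fixed after the constants of the preceding lemmas. By (14), each choice of $\rho,\tau$ below gives $d_B\ge K\mathbf u/2$. Lemma 9 then applies, even after the rounding errors in forming $B$. It shows that $\hat x$ solves a problem with matrix $\tilde B=B+O(\mathbf u)$, where $\|\tilde B-B\|\le d_B/4$.

Every $B'$ with $\|B'-B\|\le d_B/4$ satisfies

$$\tfrac34\|B_1v\|\le\|B_1'v\|\le\tfrac54\|B_1v\|,\qquad\|B_1'v\|-\|B_2'v\|\ge\tfrac\omega2\|B_1v\|.$$

Hence $\kappa_{B'}=O(1/\sigma)$ and $\gamma_{B'}=O(1/\omega)$. Now remove the $n$ added rows by Lemma 8, which preserves the Gram matrix of the positive block. Then $\hat x$ solves a problem $(\tilde A,\tilde b)$ of the original size, with

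$$\tilde A_1=A_1+O(\rho+\mathbf u),\qquad\tilde A_2=(1-\tau)A_2+O(\mathbf u),\qquad\tilde b=b+O(\mathbf u).$$

The condition number bounds $O(1/\sigma)$ and $O(1/\omega)$ hold for $\tilde A$. They also hold for the matrix $A^\circ$ with blocks $\tilde A_1$ and $(1-\tau)A_2$.

a) Take $\rho=\tau=K\sqrt{\mathbf u}$. Then $\mathbf u/\omega^2$ and $\mathbf u/(\omega\sigma)$ are at most $K^{-2}$. Applying (9) to $(\tilde A,\tilde b)$ gives

$$\eta_{\{b\}}(\hat x)=O(\rho+\tau+\mathbf u/\omega)=O(\sqrt{\mathbf u}).$$

Applying Lemma 7 to $(A^\circ,\tilde b)$ keeps the block $(1-\tau)A_2$ exact. Dividing the resulting problem by $1-\tau$ gives

$$\eta_{\{A_2\}}(\hat x)=O(\rho+\tau+\mathbf u/\sigma)=O(\sqrt{\mathbf u}).$$

b) If $K\gamma\sqrt{\mathbf u}\le1$, take $\rho=K\gamma\mathbf u$ and $\tau=0$. Then (9) applies again and gives $\eta_{\{b\}}(\hat x)=O(\gamma\mathbf u)$. For larger $\gamma$ the bound in a) suffices.

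c) If $K\kappa\mathbf u\le1/2$, take $\rho=0$ and $\tau=K\kappa\mathbf u$. The matrix with blocks $A_1$ and $(1-\tau)A_2$ is within $O(\mathbf u)$ of $\tilde A$, and the product of its two condition numbers is at most $\kappa/\tau=1/(K\mathbf u)$. Lemma 7 gives $\eta_{\{A_1\}}(\hat x)=O(\kappa\mathbf u)$. After division by $1-\tau$ it also gives $\eta_{\{A_2\}}(\hat x)=O(\kappa\mathbf u)$. For $X=\{A_2\}$ and larger $\kappa$ the bound in a) suffices.

d) If $K\kappa\gamma\mathbf u\le1$, take $\rho=\tau=0$. Lemma 7 gives $\eta_{\{A_1,A_2\}}(\hat x)=O(\kappa\gamma\mathbf u)$.

In the remaining cases of the third and fourth rows of Table 1, return $\hat x=0$. This vector solves $(A,0)$, so its backward error is at most 1. □

**Proof of Theorem 3.** Let $\|A\|=\|b\|=1$. Steps 1 and 2 are unchanged, so they succeed and (11), (12) hold. Define the exact vectors $w,g$ by (4), using $F$ from (12) and $f=\hat f$. Both are $O(1)$. Put

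$$\xi=\|w\|+\|g\|+\mathbf u.$$

By (5), $\beta=O(\xi)$. We claim that the vector $\hat g$ passed to part c) satisfies

$$\hat g-g=O(\mathbf u),\qquad\hat f^T(\hat g-g)=O(\mathbf u\xi). \tag{15}$$

Part a) produces $\hat g_0=g+O(\mathbf u)$. If part b) is skipped, then $\|\hat f\|\le1/3$, so $\xi\ge\|w\|>1/2$ and (15) follows.

Otherwise $\|\hat f\|\ge1/5$. We have $\hat w_2=w_2+O(\mathbf u)$, and (11) gives $\|\hat f_\perp\|=\|w_1\|+O(\mathbf u)$. With (3) and (5) this yields $\hat\chi=\hat f^Tg+O(\mathbf u\xi)$. The product $\hat f^T\hat g_0$ is computed with error $O(\mathbf u\xi)$. The correction vector is therefore $O(\mathbf u)$, and the remaining errors in forming it are $O(\mathbf u^2)$. Adding it to $\hat g_0$ causes an error $O(\mathbf u\xi)$. So $\hat g=g+O(\mathbf u)$ and $\hat f^T\hat g=\hat\chi+O(\mathbf u\xi)$, which proves (15).

Part c) gives $(M+\Delta M)\hat h=\hat g$ with $\Delta M=O(\mathbf u)$. Let $z=\hat f/2+\hat h$ exactly. Then

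$$e:=F^T\Sigma(b-Fz)=g-M\hat h=g-\hat g+\Delta M\hat h. \tag{16}$$

Also $\hat z=z+O(\mathbf u)(1+\|z\|)$, so (13) still holds. We distinguish two cases.

*Case 1: $\|2F\hat z-b\|\ge1/2$.* As in Lemma 9, $\hat z$ solves $(F',b')$ with $F'=F+O(\mathbf u)$ and $b'=b+O(\mathbf u)$. Since $2\|\hat z\|\le1+\|2F\hat z-b\|$, we have $\|2F'\hat z-b'\|\ge1/4$. So (8) holds with $\epsilon=O(\mathbf u)$. By (6) and (12), $\gamma_{F'}\mathbf u=O(1/K_0)$. Lemma 6 shows that $\hat z$ solves $(F+O(\mathbf u),b)$.

*Case 2: $\|2F\hat z-b\|<1/2$.* Now $1/6\le\|\hat z\|\le1$. Hence $e=O(\mathbf u)$, and $z=Z\hat z$ for some $Z=I+O(\mathbf u)$. The vector $z$ solves $(F,b')$, where $b_1'=b_1-Ue$ and $b_2'=b_2$. Let

$$v=2Fz-b'=2F\hat h-w+O(\mathbf u).$$

By (7) and (12), $\|v\|\ge\mathbf u$. By (11), $U^Tw_1=O(\mathbf u)$, so $U^Tv_1=2\hat h+O(\mathbf u)$. It follows in turn that $\hat h$, $w$ and $g=M\hat h+e$ are $O(\|v\|)$. Thus $\xi=O(\|v\|)$, and (15), (16) give $\hat f^Te=O(\mathbf u\|v\|)$. Consequently

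$$\langle b,b\rangle-\langle b',b'\rangle=2b_1^TUe-\|e\|^2=2\hat f^Te+O(\mathbf u^2)=O(\mathbf u\|v\|).$$

So (8) again holds with $\epsilon=O(\mathbf u)$. By Lemma 6, $\hat z$ solves $(TFZ,b)$ with $T=I+O(\mathbf u)$.

In both cases $\hat z$ solves $(F'',b)$ with $F''=F+O(\mathbf u)$. With $\tilde D$ as in Lemma 9, $\hat x$ solves $(F''\tilde D,b)$, and $F''\tilde D=A+O(\mathbf u)$. □

## 4 Lower bounds

The argument rests on the observation that a slight deformation of the real line carries exact arithmetic into an arithmetic satisfying (2). In this section $\varepsilon=\mathbf u/4\le1/12$, and scalar functions act entrywise on arrays.

**Lemma 10** *Let $\psi:\mathbb R\to\mathbb R$ be odd, satisfy $|\psi(s)-\psi(t)|\le|s-t|$, and vanish at the constants of an algorithm. Put $\phi(t)=t+\varepsilon\psi(t)$. If the run without rounding errors on $(A,b)$ returns $x$, then some run allowed by (2) on $(\phi(A),\phi(b))$ returns $\phi(x)$.*

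**Proof.** The assumptions give

$$\phi(t)=t(1+\delta_1),\qquad\phi(s)\pm\phi(t)=(s\pm t)(1+\delta_2),\qquad|\delta_i|\le\varepsilon.$$

So $\phi(s\circ t)$ equals $\phi(s)\circ\phi(t)$ times at most three factors $(1+\delta_i)^{\pm1}$. Their product differs from 1 by at most $3\varepsilon/(1-3\varepsilon)\le\mathbf u$. Thus (2) allows

$$fl\big(\phi(s)\circ\phi(t)\big)=\phi(s\circ t),\qquad\text{and likewise}\qquad fl\big(\sqrt{\phi(s)}\big)=\phi(\sqrt s).$$

The map $\phi$ is odd and strictly increasing, and it fixes the constants. By induction both runs take the same branches, and each value $t$ of the first run appears as $\phi(t)$ in the second. □

**Corollary 11** *Suppose one entry of $(A,b)$ equals $t_0\ge2$, and the moduli of all others lie outside $(t_0-1,t_0+1)$. Let $(A',b')$ result from adding $\varepsilon$ to that entry, and let both problems belong to the class defining $E_X(\kappa,\gamma)$. Suppose the set of vectors with $\eta_X<\eta$ for $(A,b)$ is bounded and contains no vector with $\eta_X<\eta$ for $(A',b')$. Then $E_X(\kappa,\gamma)\ge\eta$.*

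**Proof.** Assume that an algorithm always achieves $\eta_X<\eta$. Choose $L$ larger than the moduli of its constants and than a bound for the set. Let $x$ be its output on $(LA,Lb)$ without rounding errors. Common scaling changes neither the class nor the backward errors, so $x$ lies in the set. Apply Lemma 10 with

$$\psi(t)=\operatorname{sign}(t)\max\big\{0,\;L-\big||t|-Lt_0\big|\big\}.$$

Since $\psi$ vanishes on $[-L,L]$, the same $x$ is a possible output on $(LA',Lb')$. This is a contradiction. □

We now prove the lower bounds in Theorem 2. In each case $c>0$ is a sufficiently small constant, and the constants in $O(\cdot)$ do not depend on it.

**Exact $b$.** Let

$$\delta=\max\{5/\gamma,\sqrt\varepsilon\}\le\tfrac12,\qquad\eta=c\varepsilon/\delta\le c\delta,$$

and take

$$A=\big[\,3e_1+4e_2+(5-\delta)e_{p+1},\;\;5e_3,\;\dots,\;5e_{n+1}\,\big],\qquad b=6e_1+8e_2+10e_{p+1}. \tag{17}$$

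Then $\kappa_A=1$, $\gamma_A\le5/\delta\le\gamma$ and $\langle b,b\rangle=0$. We use $t_0=10$, so $b'=b+\varepsilon e_{p+1}$.

Let $x=e_1+h$ solve $(\tilde A,b)$ with $\tilde A=A+O(\eta)$. Put $w=b-2\tilde Ae_1=2\delta e_{p+1}+O(\eta)$. The normal equation reads

$$\big(\operatorname{diag}(10\delta-\delta^2,\,25I_{n-1})+O(\eta)\big)h=\tilde A^T\Sigma(b-\tilde Ae_1).$$

The first entry on the right is

$$\tfrac14\langle b-w,b+w\rangle=-\tfrac14\langle w,w\rangle=\delta^2+O(\delta\eta),$$

and the other entries are $O(\eta)$. Eliminating $h_2,\dots,h_n$ gives

$$\big(10\delta-\delta^2+O(\eta)\big)h_1=\delta^2+O(\delta\eta).$$

Hence $0\le h_1\le\delta$, and $h_j=O(\eta)$ for $j\ge2$. In particular $x$ is bounded, and $y=\tilde Ax$ satisfies $2y-b=2\tilde Ah-w=O(\delta)$.

Suppose $x$ also solves $(\tilde A',b')$ with $\tilde A'=A+O(\eta)$. Then $y'=\tilde A'x=y+O(\eta)$, and $y'_{p+1}=(5-\delta)x_1+O(\eta)\ge4$. Subtracting the equations $\langle y,b-y\rangle=0$ and $\langle y',b'-y'\rangle=0$ yields

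$$4\varepsilon\le|\langle y',b'-b\rangle|=|\langle y'-y,\;y+y'-b\rangle|=O(\eta\delta)=O(c\varepsilon).$$

This is impossible for small $c$. By Corollary 11,

$$E_{\{b\}}(\kappa,\gamma)\ge c\min\{\gamma\varepsilon/5,\sqrt\varepsilon\}.$$

Here $d_A\ge\delta\ge\sqrt{\mathbf u}\,\|A\|/15$, so for small $\mathbf u$ the example satisfies the condition on $d_A$ in Theorem 3.

**Exact $A_2$.** In $\mathbb R^n$ let $a=e_1+2e_2$ and $a_\perp=2e_1-e_2$. For $0<\sigma\le1/2$ let $A_1$ have the rows

$$5a^T,\quad\sigma a_\perp^T,\quad5e_3^T,\;\dots,\;5e_n^T, \tag{18}$$

followed by zero rows. Its condition number is $5/\sigma$. Take

$$\sigma=\max\{5/\kappa,\sqrt\varepsilon\},\qquad\eta=c\varepsilon/\sigma\le c\sigma.$$

Let $A_2$ have the rows $a^T$ and $2a^T$, followed by zero rows. Let $b_1=0$ and $b_2=(2,-1,0,\dots,0)^T$. Then $A_2^Tb_2=0$ and $\|S\|=1/\sqrt5$. We use $t_0=4$, so $A_2'=A_2+\varepsilon e_2e_2^T$. Since $\varepsilon/\sigma\le\sqrt\varepsilon$, we have $\gamma_A,\gamma_{A'}\le2$.

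Every $\tilde A_1=A_1+O(\eta)$ satisfies $\|\tilde A_1x\|=(1+O(c))\|A_1x\|$ for all $x$. Let $x$ solve a problem with blocks $\tilde A_1,A_2$ and right-hand side $b+O(\eta)$. Multiplying the normal equation by $x^T$ gives

$$\tfrac12\|A_1x\|^2\le\|\tilde A_1x\|^2-\|A_2x\|^2=O(\eta)\|A_1x\|.$$

So $A_1x=O(\eta)$, and $x$ lies in a bounded set.

Suppose $x$ also solves a problem with blocks $\tilde A_1'=A_1+O(\eta)$ and $A_2'$, and right-hand side $b+O(\eta)$. The blocks of its residual are $r_1=O(\eta)$ and $r_2=b_2+O(\eta)$. Since $A_2'a_\perp=-\varepsilon e_2$ and $\tilde A_1'a_\perp=O(\sigma)$, multiplying the normal equation by $a_\perp^T$ gives

$$\varepsilon(1+O(\eta))=(A_2'a_\perp)^Tr_2=(\tilde A_1'a_\perp)^Tr_1=O(\sigma\eta)=O(c\varepsilon).$$

This is impossible for small $c$, and therefore

$$E_{\{A_2\}}(\kappa,\gamma)\ge c\min\{\kappa\varepsilon/5,\sqrt\varepsilon\}.$$

**Exact $A_1$, or exact $A_1$ and $A_2$.** Use $A_1$ from (18) and $b=e_2$. Let the first row of $A_2$ be $\sqrt{1-\mu}\,\sigma a_\perp^T$ and the others zero, so that $\gamma_A=1/\mu$. The parameters are chosen as follows.

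- For $X=\{A_1\}$, take $\mu=1$ and $\sigma=\max\{5/\kappa,\varepsilon\}$.
- For $X=\{A_1,A_2\}$, take positive $\sigma\in[5/\kappa,1/2]$ and $\mu\in[1/\gamma,1]$ with $\sigma\mu=\max\{5/(\kappa\gamma),\varepsilon\}$.

In both cases let $\eta=c\varepsilon/(\sigma\mu)\le c$. This has the order claimed in Table 1.

Suppose $\eta_X(x)<\eta$. Let $D$ consist of the first $n$ rows of $A_1$, and let $z=Dx$. The perturbed negative block is $\tilde SD$ with $\|\tilde S\|<1$, and

$$(I-\tilde S^T\tilde S)z=e_2+O(\eta). \tag{19}$$

If $A_2$ is exact, the matrix in (19) is $\operatorname{diag}(1,\mu,1,\dots,1)$. If only $A_1$ is exact, then $A_2=0$. For $j\ne2$ we have $\|D^{-1}e_j\|\le1/5$, so $\tilde Se_j=O(\eta)$. In that case (19) gives $\|z\|\ge3/4$ and $z_j=O(\eta)\|z\|$ for $j\ne2$. In both cases we conclude that

$$|z_2|\ge\tfrac12,\qquad|z_1|=O(\eta\mu)|z_2|.$$

Since $z_1=5a^Tx$ and $z_2=\sigma a_\perp^Tx$, we get $|a_\perp^Tx|\ge1$ and $|a^Tx|=O(c\varepsilon)|a_\perp^Tx|$. Therefore

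$$|x_2|\ge\tfrac16,\qquad|x_1/x_2|=2+O(c\varepsilon). \tag{20}$$

Assume that an algorithm always achieves $\eta_X<\eta$. On $(A/L,b)$ every output is $L$ times a vector satisfying (20). Let $x$ be the output without rounding errors. For large $L$, the number $|x_2|\ge L/6$ exceeds the moduli of all inputs and constants. Apply Lemma 10 with

$$\psi(t)=\operatorname{sign}(t)\max\{0,\;|t|-|x_2|\}.$$

Then $\phi$ fixes the input, so $\phi(x)$ is another possible output. But

$$|\phi(x_1)/\phi(x_2)|\ge|x_1/x_2|+\varepsilon/2,$$

which contradicts (20) for small $c$. Hence $E_X(\kappa,\gamma)\ge\eta$.

**Exact $b$ and a block of $A$.** If $A_2$ and $b$ are exact, take the pair of problems used for exact $A_2$. If $A_1$ and $b$ are exact, take $A_1$ from (17), $A_2=0$, $b=8e_1-6e_2$ and $t_0=8$.

In either case $\tilde A^T\Sigma b=0$ for every permitted perturbation of the first problem, so only $x=0$ has finite backward error. For every permitted perturbation of the second problem the right-hand side of the normal equation is nonzero, so $x=0$ has infinite backward error. Corollary 11 applies with every finite $\eta$. This completes the proof of Theorem 2. □

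## 5 Conclusion

In the standard model, and for $p>n\ge2$ and $q\ge2$, each of the three perturbations in Xu's stability result is necessary for every algorithm. Table 1 gives the order of the loss when some of them are forbidden. The two factors of the normalization act separately: $\|S\|$ sets the price of an exact right-hand side, and the condition number of $D$ sets the price of one exact block of $A$.

For problems not within $O(\mathbf u)$ of ill-posedness, the obstruction to an exact right-hand side is removed by computing the single number $b^T\Sigma b$ accurately. We have not optimized the dependence of the constants on the dimensions, and we do not know whether an equally cheap remedy exists for exact $A_2$.
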